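# Optimal Size–Gap Trade-offs for Minimum Cost $k$-Sparsity Input Selection: the Limits of LP-based Methods under Total Unimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the selection of at most $k$ input links, at minimum cost, that make a system structurally controllable. Zhang, Xia and Zhan solved this problem by a small linear program (LP) under a grouping condition on the inputs. We replace that condition by a weaker one, which still suffices when there is no sparsity bound: the constraint matrix without the sparsity row is totally unimodular. Let the system have at most $\nu$ states and inputs in total, and let $k$ exceed the minimum number of links by a fixed integer $t\ge1$. Consider all LPs whose constraints do not depend on the link costs, with arbitrary auxiliary variables. For every fixed $\rho\in[1,t+2)$, we prove that the worst-case number of inequalities needed to approximate the optimum within a factor $\rho$ is
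$$\nu^{\,t+3-\lfloor\rho\rfloor+o(1)}.$$
Thus the original LP, which has $O(\nu^2)$ inequalities and gap $t+1$ on this class, cannot be improved with $O(\nu^{3-\varepsilon})$ inequalities, and exactness requires $\nu^{t+2-o(1)}$ of them. The lower bound uses no complexity assumption and already holds for identical two-state chains with a full input matrix. It also determines the exponent of the extension complexity of the exact bipartite matching polytope for every fixed positive number of red edges.

## I. Introduction

Structural controllability depends only on which entries of the system matrices may be nonzero [2], so choosing inputs that achieve it is a combinatorial optimization problem. With dedicated inputs, the sparsest and the cheapest choices can be computed by matching algorithms [3]–[5]. When an input may actuate several states at different costs, a matching combined with an arborescence gives a 2-approximation [6], [7].

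Zhang, Xia and Zhan [1] introduced an LP approach to three problems of this kind. Problem $\mathcal P_1$ minimizes the number of input links, $\mathcal P_2$ minimizes their cost, and $\mathcal P_3$ minimizes the cost using at most $k$ links. Under their *source-SCC grouped input constraint*, they proved two total unimodularity (TU) statements. The matrix $M$ shared by $\mathcal P_1$ and $\mathcal P_2$ is TU, and it stays TU when the sparsity row of $\mathcal P_3$ is appended. A related approach to selecting whole inputs appears in [8].

The first statement holds for many more systems. For example, it holds for every input pattern when each source strongly connected component (SCC) is a single state. On all such systems the LPs of [1] still solve $\mathcal P_1$ and $\mathcal P_2$. Since $\mathcal P_3$ has only one more row, it is natural to ask whether its LP, perhaps with more variables and inequalities, extends as well.

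In this paper we determine the price of such an extension, for LPs whose constraints are independent of the costs. Let $t$ be the number of links allowed beyond the minimum, and regard it as fixed. Our first result is that the LP of [1] has gap at most $t+1$ whenever $M$ is TU, and that each further factor $\nu$ in size lowers this bound by one. Our second and main result is that no LP does better: all these exponents are optimal. In particular, no fixed polynomial size gives a bounded gap for all $t$.

The closest lower bounds concern extended formulations [9], [10]. Rothvoss [11] proved that the matching polytope of general graphs needs exponential size. Approximate versions are due to Braun and Pokutta [12] and Sinha [13], and a semidefinite version appears in [14]. Sinha's bound $\binom{q}{\alpha/\varepsilon}$, for a $(1+\varepsilon)$-approximation on $q$ vertices, determines the exponent up to the constant factor $\alpha$. Jia, Svensson and Yuan [15] proved an exponential bound for *exact* formulations of bipartite perfect matchings with a prescribed, linearly large number of red edges. Our instances are also red–blue matching problems, but the number of red edges is constant, the gap may be large, and the exponent is found exactly.

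Several tools come from earlier work. The upper bound combines Balas's disjunctions [17] with the averaging argument familiar from budgeted optimization [18]. In the lower bound, vertex labelings play a role similar to that in [15], and the random re-pairing of matching edges is related to the random partitions of [11]. Lemma 3 is a multiplicative variant of the entropy lemma used in [16].

Section II formulates the problem, and Section III collects preliminaries. Section IV constructs the LPs, and Section V proves that their sizes are optimal. Section VI gives an example, and Section VII concludes.

**Notations and terminologies:** We write $[q]=\{1,\dots,q\}$, $y(E)=\sum_{e\in E}y_e$, and $\mathbf 1[\cdot]$ for an indicator. For positive numbers, $a\approx_\eta b$ means $|\ln a-\ln b|\le\eta$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Hidden constants may depend on all parameters declared fixed.

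## II. Problem formulations

Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be the patterns of a system $\dot x=\tilde Ax+\tilde Bu$. The pair $(A,B)$ is *structurally controllable* if some realization of it is controllable. The $*$ entries of $B$ are the *input links*, and they form the set $E_{UX}$.

A *selection* is a set of links such that the system remains structurally controllable when all other links are deleted. Let $N^\star$ be the smallest size of a selection. For costs $w\ge0$, problem $\mathcal P_3$ is
$$\mathrm{OPT}(w)=\min\{w(S): S\text{ is a selection},\ |S|\le k\}.$$
Throughout, $k=N^\star+t$ with $t\ge1$.

**Definition 1.** An *LP formulation* of $\mathcal P_3$ is a polyhedron in variables $(\xi,\omega)$, with $\xi\in\mathbb R^{E_{UX}}$, such that the incidence vector of every selection of size at most $k$ extends to one of its points. The polyhedron may depend on $(A,B,k)$ but not on $w$. Its *size* is its number of inequalities. It has *gap at most $\rho$* if, for every $w\ge0$, all its points satisfy $w^\top\xi\ge\mathrm{OPT}(w)/\rho$.

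Equations and auxiliary variables are not counted, and the coefficients may be arbitrary reals. The LP of [1] fits this definition, as explained in Section IV. We adopt two assumptions.

**Assumption 1.** $(A,B)$ is structurally controllable.

**Assumption 2.** The coefficient matrix $M$ of the constraints (1)–(3) below is TU, that is, all its square minors lie in $\{0,\pm1\}$.

The grouped input constraint of [1] requires that an input linked to a source SCC has no link outside that SCC. It implies Assumption 2 [1, Proposition 1].

## III. Preliminaries

The state digraph has an edge $x_l\to x_i$ whenever $A_{il}=*$. An SCC is a *source SCC* if no edge enters it from another SCC. Let $E_1,\dots,E_r$ be the sets of links that end in the $r$ source SCCs.

The bipartite graph $\mathcal B(A,B)$ has a copy $X_L$ of the states on one side. The other side consists of a second copy $X_R$ and the inputs $U$. Its edges are the $*$ entries of $[A\ B]$, with $X_L$ indexing the rows. Let $E(v)$ denote the set of edges at a vertex $v$.

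**Lemma 1** ([2]). A set $S$ of links is a selection if and only if it meets every $E_i$ and, together with the state edges, contains a matching that covers $X_L$.

Following [1], let $P$ be the polytope of all $(y,z)$ with $y\ge0$, $0\le z\le1$, and
$$y(E(v))=1\qquad(v\in X_L),\tag{1}$$
$$y(E(v))\le1\qquad(v\in X_R\cup U),\tag{2}$$
$$z_i\le y(E_i)\qquad(i\in[r]).\tag{3}$$
With $w_i^{\min}=\min_{e\in E_i}w_e$, put
$$\sigma(y,z)=y(E_{UX})+\sum_i(1-z_i),\qquad c_w(y,z)=\sum_{e\in E_{UX}}w_ey_e+\sum_i(1-z_i)w_i^{\min}.$$
The relaxation $\mathcal P_3^{\rm LP}$ of [1] minimizes $c_w$ over $P\cap\{\sigma\le k\}$. Lemma 1 gives the following correspondence, which underlies [1, Theorems 2 and 3].

- **(C1)** An integral point of $P$ gives a selection with at most $\sigma$ links and cost at most $c_w$. Take the links of the matching $y$, and add a cheapest link of $E_i$ whenever $z_i=0$.
- **(C2)** A selection $S$ gives an integral point of $P$ with $\sigma\le|S|$. Take a matching $y$ whose links lie in $S$, and set $z_i=\min\{1,y(E_i)\}$.

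We use three classical facts. A family of sets is *laminar* if any two of its members are nested or disjoint.

**Lemma 2.**

1. (Hoffman–Kruskal; [19, Chapter 19]) A polytope with a TU constraint matrix and an integral right-hand side has integral vertices. If it is nonempty and the objective is integral, the dual LP has an integral optimal solution.
2. (Edmonds; [20, Chapter 41]) The incidence matrix of the union of two laminar families is TU.
3. (Balas [17]) If nonempty polytopes are described by $s_1,\dots,s_L$ inequalities, then the convex hull of their union is a projection of a polyhedron with at most $\sum_l(s_l+1)$ inequalities.

**Remark 1.** Assumption 2 holds whenever each source SCC is a single state. In that case the sets $E_i$ and $E(v)$, $v\in X_L$, form one laminar family, and the sets $E(v)$, $v\in X_R\cup U$, form another. Changing the signs of rows and appending the unit columns of $z$ preserve TU.

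## IV. LP formulations of $\mathcal P_3$

In this section we strengthen $\mathcal P_3^{\rm LP}$ by a disjunction over the ways in which $j$ of the $t$ spare links can be spent.

**Theorem 1.** Fix integers $t\ge1$ and $0\le j\le t$. Under Assumptions 1–2, with $n+m\le\nu$, problem $\mathcal P_3$ has an LP formulation of size $O(\nu^{j+2})$ and gap at most $t+1-j$. For $j=0$, its optimal value is that of $\mathcal P_3^{\rm LP}$.

**Proof:** By (C1), (C2) and Lemma 2, $\min_P\sigma=N^\star$. An integral optimal dual solution gives the following identity on $P$:
$$\sigma-N^\star=\sum_h\lambda_hs_h(y,z)+\sum_{v\in X_L}\Big(\sum_{e\in E(v)}\lambda_ey_e\Big).\tag{4}$$
Here the $s_h$ are the slacks of the $O(\nu)$ inequalities other than $y\ge0$, and all multipliers are nonnegative integers. Regard the right side as a sum of $O(\nu)$ nonnegative *terms*, one for each $h$ with $\lambda_h>0$ and one for each $v$.

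A term can be fixed at the value it has at a given integral point without losing integrality. For the term of $h$, fix $s_h$ at its integer value. For the term of $v$, with value $a$, set $y_e=0$ for all $e\in E(v)$ with $\lambda_e\ne a$; by (1), this fixes the term. Both operations keep the constraint matrix TU.

To each integral point of $P$ with $\sigma\le k$, associate an integral polytope that contains it, called its *piece*:

- If $\sigma<N^\star+j$ at the point, fix all terms. Fewer than $j$ of them are nonzero.
- Otherwise, fix at most $j$ nonzero terms whose sum is at least $j$.

The fixed values are at most $t$, so there are $O(\nu^j)$ different pieces. Intersect each piece with $\{\sigma\le k\}$, and let $P'$ be the convex hull of these intersections. By Lemma 2, $P'$ can be described with $O(\nu^{j+2})$ inequalities. For $j=0$ it equals $P\cap\{\sigma\le k\}$.

Add variables $y'\ge0$ on the links, vanishing outside $\bigcup_iE_i$, and impose
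$$y'(E_i)=1-z_i\quad(i\in[r]),\qquad \xi_e\ge y_e+y'_e\quad(e\in E_{UX}).$$
Every selection of size at most $k$ extends to a feasible point: use (C2), and let $y'$ mark one selected link of $E_i$ whenever $z_i=0$. So this is an LP formulation, and its optimal value is $\min_{P'}c_w$.

This minimum is attained at a point of some piece with $\sigma\le k$. Write that point as a convex combination of integral points of the piece. In a piece of the first kind, all of them have $\sigma\le k$. In a piece of the second kind, the integer $\sigma-N^\star-j$ is nonnegative and has mean at most $t-j$. By Markov's inequality, the points with $\sigma\le k$ then have total weight at least $1/(t+1-j)$.

Each integral point with $\sigma\le k$ has $c_w\ge\mathrm{OPT}(w)$ by (C1), and the others have $c_w\ge0$. The bound on the gap follows. $\square$

## V. Lower bounds for all LP formulations of $\mathcal P_3$

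We now show that no exponent in Theorem 1 can be lowered.

### A. The systems and their cost matrix

The system $\mathcal S_q$ consists of $q+1$ disjoint chains, indexed by $i=0,\dots,q$. Chain $i$ has a *head* $x_i$ with a self-loop, a *tail* $x_i'$, and the edge $x_i\to x_i'$. There are $q+1$ inputs $u_0,\dots,u_q$, and every input may be linked to every state.

The source SCCs are the heads, so Assumption 2 holds by Remark 1. The state edges of a chain can match its head or its tail, but not both. A matching that covers $X_L$ therefore assigns the inputs bijectively to the chains, and each input enters its chain at the head or at the tail. Every head also needs a link. Hence Assumption 1 holds, $N^\star=q+1$, and a selection of size at most $k$ has at most $t$ links to tails.

Let $\Lambda=\{0,\dots,t+1\}$ and $K=t+2$. A *labeling* is a pair $p=(\alpha,\beta)\in\Lambda^q\times\Lambda^q$. It is *valid* if $\sum_i\alpha_i-\sum_i\beta_i=t+1$. For a valid labeling, set $\alpha_0=\beta_0=t+1$ and define the costs
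$$w_p(u_l,x_i)=\mathbf 1[\alpha_i>\beta_l],\qquad w_p(u_l,x'_i)=\mathbf 1[\alpha_i>\beta_l+1].\tag{5}$$
Summing along the matching of a selection of cost zero and size at most $k$ would give $\sum\alpha_i\le\sum\beta_i+t$. Therefore $\mathrm{OPT}(w_p)\ge1$.

Let $\pi$ be a permutation of $[q]$, and let $e=(e_1,\dots,e_t)$ be a tuple of distinct elements of $[q]$. They determine a selection with $k$ links:

- the link $(u_0,x_0)$;
- the link $(u_{\pi(i)},x_i)$ for each $i\in[q]$ not in $e$;
- the links $(u_{\pi(i)},x'_i)$ and $(u_0,x_i)$ for each $i$ in $e$.

All links of $u_0$ cost zero, so this selection costs
$$C(p;\pi,e)=\sum_{i\notin e}\mathbf 1[\alpha_i>\beta_{\pi(i)}]+\sum_{i\in e}\mathbf 1[\alpha_i>\beta_{\pi(i)}+1].\tag{6}$$
We view $C$ as a matrix indexed by the valid labelings and the pairs $(\pi,e)$. The next proposition is the core of the paper. Its proof is given in Section V-C.

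**Proposition 1.** Fix integers $t\ge1$ and $0\le j\le t$, and a real number $\delta$ with $1/(t+2-j)<\delta\le1$. The matrix with entries $C(p;\pi,e)-\delta$ has nonnegative rank at least $q^{j+2-o(1)}$.

### B. The optimal trade-off

**Theorem 2.** Fix an integer $t\ge1$ and $\rho\in[1,t+2)$. Every LP formulation of $\mathcal P_3$ for $\mathcal S_q$ with gap at most $\rho$ has size at least $q^{t+3-\lfloor\rho\rfloor-o(1)}$. Consequently, over all systems with $n+m\le\nu$ that satisfy Assumptions 1–2, the worst-case minimum size for gap $\rho$ is $\nu^{t+3-\lfloor\rho\rfloor+o(1)}$.

**Proof:** Suppose the formulation has $R$ inequalities. For each valid $p$, the function $w_p^\top\xi-1/\rho$ is nonnegative on the polyhedron. By LP duality, it equals there a nonnegative constant plus a nonnegative combination of the $R$ slacks.

Fix an extension of each selection $(\pi,e)$ and evaluate these identities at it. This writes the matrix $C-1/\rho$ as a sum of $R+1$ nonnegative rank-one matrices, as in [9], [10]. Proposition 1 applies with $j=t+1-\lfloor\rho\rfloor$ and $\delta=1/\rho$, because $\rho<\lfloor\rho\rfloor+1=t+2-j$. This proves the first claim. The second follows from Theorem 1, since $\mathcal S_q$ has $3(q+1)$ states and inputs. $\square$

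**Corollary 1.** Fix $t\ge1$ and $c\ge2$. The best gap that LP formulations of size $O(\nu^c)$ can guarantee under Assumptions 1–2 is $\max\{1,\,t+3-\lfloor c\rfloor\}$. In particular, the gap $t+1$ of $\mathcal P_3^{\rm LP}$ is optimal when $c<3$.

**Proof:** Theorem 1 attains this gap. By Theorem 2, a gap $\rho<t+2$ requires $t+3-\lfloor\rho\rfloor\le\lfloor c\rfloor$. $\square$

**Corollary 2.** Replace each edge of the complete bipartite graph on $q+q$ vertices by a red edge and a blue edge. For fixed $t\ge1$, the convex hull of the perfect matchings with exactly $t$ red edges has extension complexity $q^{t+2+o(1)}$. Here extension complexity is the least number of inequalities of a polyhedron that projects onto the hull.

**Proof:** Read $e$ as the left endpoints of the red edges. Then (6) is linear in the matching, and $C-1$ is a matrix of slacks of valid inequalities. The duality argument above and Proposition 1, with $j=t$ and $\delta=1$, give the lower bound. For the upper bound, apply Lemma 2 to the $\binom qt$ assignment polytopes obtained by fixing these endpoints. $\square$

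**Remark 2.** Theorem 2 is a limitation of LP formulations and does not assert computational hardness. On $\mathcal S_q$, problem $\mathcal P_3$ asks for a cheapest perfect matching with at most $t$ red edges, where a red edge is a tail link together with the cheapest link to the corresponding head. For polynomially bounded integer costs, the exact-weight matching algorithm of [21] solves this in randomized polynomial time, even when $t$ is part of the input.

### C. Proof of Proposition 1

For each $\theta\in[t+1]$, a valid labeling of the kind used below forces some matched pair to descend across the step from $\theta$ to $\theta-1$. The $t$ tail links can cover all but one of these steps for free. We show that a factorization of $C-\delta$ must identify the uncovered step with probability at least $\delta$. If it has too few terms, each term involved can inspect only $j-1$ tail links, which leaves $t+2-j$ equally likely candidates.

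We begin with a fact about product spaces. For a function $F$ on $\Lambda^I$ and a partial assignment $x$, let $F(x)$ denote the mean of $F$ over all extensions of $x$.

**Lemma 3.** Fix $d$, $c$ and $\eta>0$. For every finite set $I$ and every $F:\Lambda^I\to[q^{-c},1]$, there is a set $J\subseteq I$ of size $(\ln q)^{O(1)}$ with the following property. If $|S|\le d$ and $x,x'\in\Lambda^S$ agree on $S\cap J$, then $F(x)\approx_\eta F(x')$. In particular, $F(x)\approx_\eta\mathbb EF$ if $S\cap J=\emptyset$.

**Proof:** Let $v$ be a partial assignment. Call a set $S$ of at most $d$ unassigned coordinates *biased for $v$* if $F(v,x)\not\approx_{\eta/2}F(v)$ for some $x\in\Lambda^S$.

The distribution proportional to $F(v,\cdot)$ has relative entropy at most $c\ln q$ with respect to the uniform one. Its marginal on a biased set is at total variation distance at least $K^{-d}(1-\exp(-\eta/2))$ from uniform. By Pinsker's inequality, that marginal has relative entropy at least a positive constant. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. Hence a maximal family of disjoint biased sets has a union $D(v)$ of size $O(\ln q)$, and $D(v)$ meets every biased set.

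Put $J_0=\emptyset$. Obtain $J_{l+1}$ from $J_l$ by adding $D(v)$ for every assignment $v$ to at most $d$ coordinates of $J_l$. Then $J=J_{d+1}$ has size $(\ln q)^{O(1)}$.

Given $S,x,x'$, there is an $l\le d$ with $S\cap J_l=S\cap J_{l+1}$. Let $v$ be the common restriction of $x$ and $x'$ to this set. The set $S\setminus J_l$ misses $D(v)$, so it is not biased for $v$. Thus $F(x)\approx_{\eta/2}F(v)\approx_{\eta/2}F(x')$. The last claim follows by averaging over $x'$. $\square$

#### 1) Setting

Suppose that Proposition 1 fails. Then, for some $\varepsilon>0$ and infinitely many $q$,
$$C(p;\pi,e)-\delta=\sum_hf_h(p)\,\mu_h(\pi,e),$$
with at most $q^{j+2-\varepsilon}$ terms and $f_h,\mu_h\ge0$. All limits are taken along these $q$, and all tolerances $\eta$ lie in $(0,1/2)$.

Discard zero terms and scale so that $\max f_h=1$. Then $\mu_h\le q$. Extend $f_h$ by zero to invalid labelings, and replace it by $\max\{f_h,q^{-t-4}\}$. On valid labelings, the identity now holds with additive error at most $1/q$.

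We call the elements of $[q]$ *rows* and use the following terms.

- A *type* is a pair $(a,b)\in\Lambda^2$. Its *reverse* is $(b,a)$.
- A *pattern* $Q$ is a finite list of types. Its *boundary* is $\partial Q=\sum_{(a,b)\in Q}(\langle a\rangle-\langle b\rangle)$, where the $\langle a\rangle$ are the unit vectors of $\mathbb Z^\Lambda$. It is *balanced* if $\partial Q=0$.
- A *configuration* $\kappa$ assigns types to a set of $|\kappa|$ rows, and the other rows are *free*. It is *complete* if its types have boundary $\langle t+1\rangle-\langle0\rangle$.
- The random configuration $\kappa+\mathbf Q$ places the entries of $Q$ on uniformly random distinct free rows. The pattern $Q$ *completes* $\kappa$ if the result is complete.

Given $\pi$ and $\kappa$, generate a labeling as follows. A row $i$ of type $(a,b)$ gets $\alpha_i=a$ and $\beta_{\pi(i)}=b$. Each free row gets an independent uniform common label $\alpha_i=\beta_{\pi(i)}$.

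Let $F_{h,\pi,\kappa}$ be $f_h$ as a function of these common labels, and let $g_h(\kappa)$ be its mean. The notation $g_h$ always refers to the permutation $\pi$. Write $J_h(\pi,\kappa)$ for the set that Lemma 3 gives for $F_{h,\pi,\kappa}$, with parameters specified at each use.

A complete configuration generates only valid labelings. They all give the same value of (6), which we denote by $C(\kappa;e)$. Hence
$$\Big|\sum_h\mu_h(\pi,e)\,g_h(\kappa)-\big(C(\kappa;e)-\delta\big)\Big|\le\frac1q\qquad(\kappa\text{ complete}).\tag{7}$$

#### 2) Inserting a balanced pattern

From now on, $\pi$ is uniformly random.

**Lemma 4.** Fix $d$ and $\eta$. With probability $1-o(1)$, the permutation $\pi$ satisfies
$$\Pr_{\mathbf Q}\big[g_h(\kappa+\mathbf Q)\not\approx_\eta g_h(\kappa)\big]\le\eta\tag{8}$$
for all $h$, all $\kappa$ with $|\kappa|\le d$, and all balanced $Q$ of length at most $d$.

**Proof:** Fix $h$, $\kappa$ and a nonempty balanced pattern $Q=((a_v,b_v))_v$. Put $L=t+d+3$. Independently of $\pi$, choose uniformly random disjoint placements $I_1,\dots,I_L$ of $Q$ on the free rows.

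Let $Q_l$ be $Q$ placed on $I_l$. Let $O$ put the type $(0,0)$ on the rows of all the placements, and let $O_{-l}$ do so on all placements except $I_l$. We use Lemma 3 with size bound $Ld$ and tolerance $\eta/3$.

Since $Q$ is balanced, there is a permutation $\psi$ of its entries with $b_{\psi(v)}=a_v$. On each placement $(i_v)_v$, define $\tau(i_v)=\pi(i_{\psi(v)})$, and let $\tau=\pi$ elsewhere. For fixed placements, the map $\pi\mapsto\tau$ is a bijection. So $\tau$ is uniform and independent of the placements.

Whether a placement carries $Q$ or zeros, its rows satisfy $\alpha_i=\beta_{\tau(i)}$. Therefore $g_h(\kappa+Q_l+O_{-l})$ and $g_h(\kappa+O)$ are the values of $F_{h,\tau,\kappa}$ at two assignments to $I_1\cup\dots\cup I_L$ that differ only on $I_l$.

Let $\mathcal E$ be the event that, for every $l$:

- $g_h(\kappa+Q_l)\not\approx_\eta g_h(\kappa)$;
- $I_l$ misses $J_h(\pi,\kappa)$, and all other placements miss $J_h(\pi,\kappa+Q_l)$.

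For each $\pi$, the second condition fails with probability $o(1)$. Independent placements are also disjoint with probability $1-o(1)$. Thus $\Pr[\mathcal E\mid\pi]\ge\eta^L-o(1)$, uniformly over all $\pi$ that violate (8).

On $\mathcal E$, every $I_l$ meets $J_h(\tau,\kappa)$. Otherwise Lemma 3 would give
$$g_h(\kappa+Q_l)\approx_{\eta/3}g_h(\kappa+Q_l+O_{-l})\approx_{\eta/3}g_h(\kappa+O)\approx_{\eta/3}g_h(\kappa),$$
contrary to the first condition. Since $\tau$ is independent of the placements, $\Pr[\mathcal E]\le q^{-L+o(1)}$.

So (8) fails with probability at most $q^{-L+o(1)}$. A union bound over the $O(q^{t+2+d})$ triples $(h,\kappa,Q)$ completes the proof. $\square$

#### 3) Extending the factors to incomplete configurations

Let $\kappa^\circ$ be the pattern that consists of the reverses of the types of $\kappa$ and one more type, $(t+1,0)$. It completes $\kappa$. Define $G_h(\kappa)$ as the smallest median of $g_h(\kappa+\mathbf Q)$ for $Q=\kappa^\circ$. This number depends on $\pi$, but not on any tolerance.

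A median of a nonnegative random variable is at most twice its mean. A configuration with $2|\kappa|+1$ rows costs at most $2|\kappa|+1$. So (7) gives, for every $\pi$ and $e$,
$$\sum_h\mu_h(\pi,e)\,G_h(\kappa)\le4|\kappa|+4.\tag{9}$$

**Lemma 5.** Fix $d$ and $\eta$. With probability $1-o(1)$, the permutation $\pi$ has the following properties for all $h$ and all $\kappa$ with $|\kappa|\le d$.

- (a) If $Q$ completes $\kappa$ and has length at most $d+1$, then $\Pr[g_h(\kappa+\mathbf Q)\not\approx_\eta G_h(\kappa)]\le\eta$.
- (b) If $Q$ is a single type, then $\Pr[G_h(\kappa+\mathbf Q)\not\approx_\eta G_h(\kappa)]\le\eta$.
- (c) If $\kappa'$ arises from $\kappa$ by giving any one free row a type $(a,a)$, then $G_h(\kappa')\le2K\,G_h(\kappa)$.

We call such a permutation *$(d,\eta)$-good*.

**Proof:** Let $\pi$ satisfy Lemma 4 with size bound $2d+6$ and tolerance $\eta'=\eta/18$. We first prove a stronger form of (a), with $|\kappa|\le d+1$, with $Q$ of length at most $d+3$, and with $\eta/3$ in place of $\eta$.

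Let $\bar Q$ consist of the reverses of the types of $Q$. Place $Q$, $\kappa^\circ$ and $\bar Q$ on random disjoint free rows. Both $(\kappa^\circ,\bar Q)$ and $(Q,\bar Q)$ are balanced. By (8), except with probability $2\eta'$,
$$g_h(\kappa+Q)\approx_{\eta'}g_h(\kappa+Q+\kappa^\circ+\bar Q)\approx_{\eta'}g_h(\kappa+\kappa^\circ).$$
Let $X$ and $Y$ be the logarithms of the first and last quantities. Placing $Q$ and $\kappa^\circ$ independently changes the joint law of $(X,Y)$ by $o(1)$ in total variation. So independent copies satisfy $\Pr[|X-Y|>2\eta']\le3\eta'$.

Each of the events $Y\le\ln G_h(\kappa)$ and $Y\ge\ln G_h(\kappa)$ has probability at least $1/2$. By independence,
$$\Pr\big[|X-\ln G_h(\kappa)|>2\eta'\big]\le6\eta'=\eta/3.$$
This proves the stronger form of (a).

For (b), place the single type to obtain $\kappa'$, and then place $(\kappa')^\circ$. The result is a random completion of both $\kappa$ and $\kappa'$. Apply the stronger form of (a) to each of them.

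For (c), the pattern $\kappa^\circ$ completes both $\kappa$ and $\kappa'$, and the two laws of its placement differ by $o(1)$. Some placement $Q_0$ therefore satisfies both approximations. The labeling generated by $\kappa'+Q_0$ is the one generated by $\kappa+Q_0$, conditioned on an event of probability $1/K$. Hence $g_h(\kappa'+Q_0)\le K g_h(\kappa+Q_0)$, and
$$G_h(\kappa')\le K\exp(2\eta/3)\,G_h(\kappa)\le2K\,G_h(\kappa).\qquad\square$$

#### 4) Each term sees at most $j+1$ labels

Let $e_1,\dots,e_{t+1}$ be uniformly random distinct rows, independent of $\pi$. A configuration $\lambda$ on these rows is a vector of $2t+2$ labels. The next lemma is the only place where the precise number of terms matters.

**Lemma 6.** Fix $\eta$. With probability $1-o(1)$, every $h$ has a set $W_h$ of at most $j+1$ of these $2t+2$ coordinates such that $G_h(\lambda)\approx_\eta G_h(\lambda')$ whenever $\lambda$ and $\lambda'$ agree on $W_h$.

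**Proof:** Fix $h$. Choose further random distinct rows $e'_1,\dots,e'_{t+1},e_0$, and let $\kappa_0$ put the type $(t+1,0)$ on $e_0$. Extend $\lambda$ to $\hat\lambda$ by adding $\kappa_0$ and giving each $e'_l$ the reverse of the type of $e_l$.

Suppose that $\pi$ is $(t+1,\eta')$-good, where $\eta'=\min\{\eta/3,K^{-2t-2}/2\}$. By Lemma 5(a) and a union bound, with probability at least $1/2$ over the further rows,
$$g_h(\hat\lambda)\approx_{\eta/3}G_h(\lambda)\quad\text{for all }\lambda.\tag{10}$$

Obtain $\tau$ from $\pi$ by exchanging the images of $e_l$ and $e'_l$ for every $l$. If $\lambda$ gives $e_l$ the type $(a_l,b_l)$, then $g_h(\hat\lambda)$ is the value of $F_{h,\tau,\kappa_0}$ at the assignment $e_l\mapsto a_l$, $e'_l\mapsto b_l$. Apply Lemma 3 with size bound $2t+2$ and tolerance $\eta/3$. If (10) holds and at most $j+1$ of the rows $e_l,e'_l$ lie in $J_h(\tau,\kappa_0)$, then the corresponding coordinates form a suitable $W_h$.

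Given $\tau$ and $e_0$, these $2t+2$ rows are uniformly random. So at least $j+2$ of them lie in $J_h(\tau,\kappa_0)$ with probability at most $q^{-j-2+o(1)}$. The existence of $W_h$ does not depend on the further rows, and therefore
$$\Pr[\pi\text{ is good and no }W_h\text{ exists}]\le2q^{-j-2+o(1)}.$$
Summing over the at most $q^{j+2-\varepsilon}$ indices $h$ gives $o(1)$. $\square$

#### 5) The averaged factorization is affine

Put $e=(e_1,\dots,e_t)$ and $\mu_h=\mu_h(\pi,e)$. For an injection $\zeta:[t]\to[t+1]$, let $\zeta^*$ be the value that it misses. Let $\kappa_\zeta$ give row $e_l$ the type $(\zeta_l,\zeta_l-1)$ for each $l\in[t]$.

Define the types $\varphi_0=(t+1,0)$ and $\varphi_\theta=(\theta-1,\theta)$ for $\theta\in[t+1]$. For a vector $s=(s_0,\dots,s_{t+1})$ of nonnegative integers, let $Q_s$ contain $s_\theta$ copies of each $\varphi_\theta$. By (9) and a diagonal argument, we may pass to a subsequence on which all the limits
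$$\Phi_\zeta(s)=\lim_{q\to\infty}\mathbb E\sum_h\mu_hG_h(\kappa_\zeta+\mathbf Q_s)$$
exist. Bound (9) also shows that events of probability $o(1)$ do not affect these limits. In each estimate below we may therefore assume that $\pi$ is $(d,\eta)$-good, for any fixed $d$ and $\eta$.

**Lemma 7.** There are numbers $\gamma(\zeta),c_0(\zeta),\dots,c_{t+1}(\zeta)\ge0$ such that $\Phi_\zeta(s)=\gamma(\zeta)+\sum_\theta c_\theta(\zeta)s_\theta$. Moreover,
$$\sum_{\theta=0}^{t+1}c_\theta(\zeta)=1,\qquad c_{\zeta^*}(\zeta)\ge\delta.\tag{11}$$

**Proof:** We first show that every mixed forward difference $\Delta^s\Phi_\zeta(0)$ is nonnegative. This is clear for $s=0$. Otherwise let $L=\sum_\theta s_\theta$, and place the $L$ entries of $Q_s$ at random. For $S\subseteq[L]$, let $G_h[S]$ be the value of $G_h$ on $\kappa_\zeta$ together with the entries in $S$. Then
$$\Delta^s\Phi_\zeta(0)=\lim\mathbb E\sum_h\mu_hD_h,\qquad D_h=\sum_{S\subseteq[L]}(-1)^{L-|S|}G_h[S].$$

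Call an entry $l$ *neutral for $h$* if $G_h[S\cup\{l\}]\approx_\eta G_h[S]$ for all $S\not\ni l$. Condition on a good $\pi$, on $e$, and on the rows of all other entries. By Lemma 5(b), the entry $l$ fails to be neutral with probability at most $2^{L-1}\eta+o(1)$.

For every proper subset $S$ of $[L]$, fix an entry $l(S)\notin S$. Let $S_0$ maximize $G_h[S]$ among the proper subsets. The term of the full set in $D_h$ is positive, so $D_h\ge-2^LG_h[S_0]$. If $l(S_0)$ is neutral, then pairing the sets that differ only in $l(S_0)$ gives $D_h\ge-2^L\eta\,G_h[S_0]$. In both cases,
$$D_h\ge-2^L\sum_{S\subsetneq[L]}G_h[S]\,\big(\eta+\mathbf 1[l(S)\text{ is not neutral for }h]\big).$$
Neither $\mu_h$ nor $G_h[S]$ depends on the row of $l(S)$. Averaging over that row first and then using (9) gives $\Delta^s\Phi_\zeta(0)\ge-O(\eta)$. Since $\eta$ is arbitrary, the difference is nonnegative.

Newton's formula
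$$\Phi_\zeta(s)=\sum_{s'\le s}\Delta^{s'}\Phi_\zeta(0)\prod_\theta\binom{s_\theta}{s'_\theta}$$
thus has only nonnegative terms. By (9), $\Phi_\zeta(\ell,\dots,\ell)=O(\ell)$ as $\ell\to\infty$. So all differences of order two or more vanish, which proves the affine form.

Finally, for $\ell\ge1$, take $s_{\zeta^*}=\ell-1$ and $s_\theta=\ell$ for all other $\theta$. The pattern $(\varphi_0,\dots,\varphi_{t+1})$ is balanced, and
$$\partial\kappa_\zeta-\partial\varphi_{\zeta^*}=\sum_{\theta=1}^{t+1}\big(\langle\theta\rangle-\langle\theta-1\rangle\big)=\langle t+1\rangle-\langle0\rangle.$$
So $\kappa_\zeta+\mathbf Q_s$ is complete. Its cost is $\ell$, because only the copies of $\varphi_0$ contribute to (6).

Lemma 5(a), with the empty pattern, shows that $G_h\approx_\eta g_h$ on complete configurations. Since $\eta$ is arbitrary, (7) gives
$$\gamma(\zeta)+\ell\sum_\theta c_\theta(\zeta)-c_{\zeta^*}(\zeta)=\ell-\delta\qquad\text{for all }\ell\ge1.$$
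Comparing coefficients and using $\gamma(\zeta)\ge0$ proves (11). $\square$

#### 6) Completion of the proof

Write $G_h(\zeta)=G_h(\kappa_\zeta)$. For $\theta\in[t+1]$, let $G_h(\zeta,\theta)$ be the value of $G_h$ on $\kappa_\zeta$ with $\varphi_\theta$ added on row $e_{t+1}$. By Lemma 7,
$$c_\theta(\zeta)=\lim\mathbb E\sum_h\mu_h\big(G_h(\zeta,\theta)-G_h(\zeta)\big).$$

Call $h$ *sensitive* if $G_h(\zeta,\theta)>4K\,G_h(\zeta)$ for some $\zeta$ and $\theta$. This property depends only on $\pi$ and $e_1,\dots,e_{t+1}$. Let $\chi_h$ be the indicator that $G_h(\zeta,\theta)\not\approx_\eta G_h(\zeta)$ for some $\zeta$ and $\theta$. A sensitive $h$ has $\chi_h=1$. For every $\zeta$ and $\theta$,
$$\big|G_h(\zeta,\theta)-G_h(\zeta)-\mathbf 1[h\text{ sensitive}]\,G_h(\zeta,\theta)\big|\le(2\eta+4K\chi_h)\,G_h(\zeta).$$
Indeed, the left side equals $G_h(\zeta)$ if $h$ is sensitive. Otherwise it is at most $4K\,G_h(\zeta)$, and at most $2\eta\,G_h(\zeta)$ when $\chi_h=0$.

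For good $\pi$, Lemma 5(b) gives $\mathbb E[\chi_h\mid\pi,e]=O(\eta)$. The product $\mu_hG_h(\zeta)$ does not depend on $e_{t+1}$. Using (9) and letting $\eta\to0$, we obtain
$$c_\theta(\zeta)=\lim\mathbb E\sum_{h\text{ sensitive}}\mu_hG_h(\zeta,\theta).\tag{12}$$

Now assume that $\pi$ is good and that the conclusion of Lemma 6 holds. This happens with probability $1-o(1)$. If $h$ is sensitive, then $W_h$ contains both coordinates of row $e_{t+1}$. Otherwise we could change one label of that row to equal the other, and Lemma 5(c) would give
$$G_h(\zeta,\theta)\le2K\exp(\eta)\,G_h(\zeta)\le4K\,G_h(\zeta)\qquad\text{for all }\zeta,\theta.$$

Hence no $h$ is sensitive when $j=0$. When $j\ge1$, the set $W_h$ of a sensitive $h$ involves at most $j-1$ of the rows $e_1,\dots,e_t$. Choose $\zeta$ uniformly, and condition on its values at those rows. Then $G_h(\zeta,\theta)$ varies by a factor of at most $\exp(\eta)$, while $\zeta^*$ is uniform on at least $t+2-j$ values. Therefore
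$$\mathbb E_\zeta\big[\mathbf 1[\zeta^*=\theta]\,G_h(\zeta,\theta)\big]\le\frac{\exp(\eta)}{t+2-j}\,\mathbb E_\zeta G_h(\zeta,\theta).$$

Multiply by $\mu_h$, sum over $\theta$ and the sensitive $h$, and take expectations and limits. By (11) and (12),
$$\delta\le\mathbb E_\zeta\,c_{\zeta^*}(\zeta)\le\frac{\exp(\eta)}{t+2-j}\,\mathbb E_\zeta\sum_{\theta=1}^{t+1}c_\theta(\zeta)\le\frac{\exp(\eta)}{t+2-j}.$$
Letting $\eta\to0$ contradicts $\delta>1/(t+2-j)$. This proves Proposition 1. $\square$

## VI. Illustrative example

Take $t=3$ and the system $\mathcal S_4$, which has ten states and five inputs. Here $N^\star=5$ and $k=8$. Use the costs (5) with $\alpha=(1,2,3,4)$ and $\beta=(0,1,2,3)$. Consider two selections, each containing $(u_0,x_0)$.

- The first adds $(u_2,x_1)$, $(u_3,x_2)$, $(u_4,x_3)$ and $(u_1,x_4)$. It has five links and cost $1$.
- The second adds $(u_i,x'_i)$ and $(u_0,x_i)$ for $i=1,\dots,4$. It has nine links and cost $0$.

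The labeling is valid, so the optimum with at most eight links is $1$. Now combine the two corresponding points of $P$ with weights $1/4$ and $3/4$. The result has $\sigma=8$ and cost $1/4$. Thus $\mathcal P_3^{\rm LP}$ attains its worst gap $t+1=4$, although the LPs for $\mathcal P_1$ and $\mathcal P_2$ are exact on this system.

One added inequality would repair this particular cost vector. Theorems 1 and 2 give the price of repairing all cost vectors on $\mathcal S_q$ as $q$ grows, still with $t=3$:

| Required gap $\rho$ | Minimum number of inequalities |
|---|---|
| $4\le\rho<5$ | $q^{2+o(1)}$ |
| $3\le\rho<4$ | $q^{3+o(1)}$ |
| $2\le\rho<3$ | $q^{4+o(1)}$ |
| $1\le\rho<2$ | $q^{5+o(1)}$ |

## VII. Conclusions

This paper determines how far the LP approach to minimum cost $k$-sparsity input selection extends when only the matrix without the sparsity row is TU. With a fixed number $t$ of spare links, quadratic size gives gap $t+1$. Among cost-independent formulations, each unit of improvement costs one more power of $\nu$ in the worst case, up to a factor $\nu^{o(1)}$. The compact exact LP of [1] therefore relies on the grouped input constraint in a way that the LPs for $\mathcal P_1$ and $\mathcal P_2$ do not. The optimal trade-off when $t$ grows with $\nu$, and the corresponding question for semidefinite formulations, are left open.
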